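\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\Pa}{P_{\rm avg}}
\newcommand{\hZ}{\widehat Z}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Memory-Independent Support Bounds for Optimal i.i.d. Inputs of Peak-Limited Poisson Channels With Intersymbol Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a discrete-time Poisson channel with intersymbol interference, the photons of one symbol are spread over many slots. We consider the independent and identically distributed (i.i.d.) inputs that maximize the mutual information rate under a finite peak constraint $A$ and an average constraint $\Pa>0$. Yuan and Peng proved that these inputs have finite support when the memory is finite and the dark current $\lambda_0$ is positive, without a bound on the support size. We prove that every maximizer has at most $8A+11+\log\log(e+A/(\lambda_0+\Pa))$ mass points. The bound holds for every nonnegative tap profile of unit sum, of finite or infinite length, and for every $\lambda_0\ge0$. For $\lambda_0>0$ we give a second bound that improves as the tap energy decreases. We also show, for $\lambda_0>0$ and any $A$, that every maximizer is on--off once the tap energy is below an explicit threshold. The proof combines a cyclic approximation, an interpolation inequality for the Karush-Kuhn-Tucker function, and a covariance identity that bounds its curvature from below.
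\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
Scattering in a photon-counting optical link delays each photon by a random time, and diffusion does the same to the particles of a molecular link. Both effects are modeled by a linear filter followed by a Poisson counter~\cite{aminian}. The resulting intersymbol interference (ISI) can be very long. In free diffusion it never ends.

For independent and identically distributed (i.i.d.) signaling over such a channel, a basic design question is how many intensity levels are needed. Yuan and Peng~\cite{yuanpeng} showed that the number is finite under peak and average constraints, provided that the memory is finite and the dark current is positive. They point out in their Remark~1 that their argument yields no bound on this number. In particular, it leaves open whether longer memory can force arbitrarily large alphabets at fixed power constraints and dark current. We show that it cannot.

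\subsection{Related Works}
Discreteness of optimal peak-limited inputs goes back to Smith~\cite{smith}. Shamai~\cite{shamai} proved it for the memoryless Poisson channel, and Cao, Hranilovic, and Chen~\cite{cao} determined when binary inputs are optimal there. Under a peak constraint $A$ alone, Dytso, Barletta, and Shamai~\cite{dbs} placed the support size between the orders $\sqrt A$ and $A\log^2A$ at zero dark current. The same authors later obtained an upper bound of order $A$ for any fixed dark current~\cite{bds}. Recently, Fan et al.~\cite{fan} proved that the support size is asymptotic to a constant times $A^{2/3}$. All of these results concern memoryless channels, where the objective is concave and has a single-letter form.

For Poisson channels with ISI, Aminian et al.~\cite{aminian} derived block approximations and bounds for the capacity. The closest work to ours is~\cite{yuanpeng}. It differentiates the output entropy rate by means of a filter-stability estimate and then applies the identity theorem. The stability estimate needs finite memory and positive dark current, and its constants deteriorate with the memory length. That paper also proves on--off optimality below an unspecified peak level that depends on the taps. To our knowledge, no general bound on the support size was available in the presence of ISI.

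We borrow several ideas. Counting zeros of the second derivative of the optimality function, written in terms of posterior means, follows~\cite{bds}. Cyclic approximation of an ISI channel is classical~\cite{hirt}, and the photon-delay description is used in~\cite{aminian}. The complex likelihood ratio in Lemma~\ref{lem:deriv}(b), and the use of convexity to prove on--off optimality, come from~\cite{yuanpeng}. Lemma~\ref{lem:curv}(b) uses an estimation bound of Weiss--Weinstein type~\cite{ww}. Proposition~\ref{prop:lower} is a standard equalization argument in the spirit of~\cite{sow}.

\subsection{Our Contributions}
We strengthen the finite-support theorem of~\cite{yuanpeng} in three ways. Each statement concerns i.i.d. inputs under a finite peak constraint and an average constraint.
\begin{itemize}
\item We bound the support size of every maximizer explicitly. The bound is linear in $A$, apart from a doubly logarithmic term, and it does not involve the taps or the memory length.
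\item We remove two hypotheses. The memory may be infinite, with no decay condition beyond summability, and the dark current may be zero.
\item For positive dark current, we show that strong dispersion reduces the alphabet. At fixed dark current, the support size is $O(\log A)$ when the tap energy is $O(A^{-2})$. It equals two when the tap energy is below an explicit threshold that depends on $A$ and the dark current.
\end{itemize}

Section~\ref{sec:model} describes the channel, and Section~\ref{sec:main} states the results. Section~\ref{sec:proof} contains the proofs. Section~\ref{sec:disc} discusses examples and limitations, and Section~\ref{sec:concl} concludes.

\section{System Model and Mutual Information Rate Formulation}\label{sec:model}

\subsection{Discrete-Time Poisson Channel with Summable Memory}
Fix $0<A<\infty$, $\Pa>0$, and $\lambda_0\ge0$, and put $B_A\triangleq\lambda_0+A$. A \emph{tap profile} is a sequence $\mathbf h=(h_\ell)_{\ell\ge0}$ with $h_\ell\ge0$ and $\sum_\ell h_\ell=1$. Its energy is $H_2\triangleq\sum_\ell h_\ell^2\in(0,1]$. The inputs $\{X_k\}_{k\in\mathbb Z}$ are i.i.d. with law $F\in\mathcal P([0,A])$, the set of probability measures on $[0,A]$. Given the inputs, the outputs are independent, with
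\begin{equation}\label{eq:channel}
Y_k\sim\operatorname{Poisson}(Z_k),\qquad Z_k\triangleq\lambda_0+\sum_{\ell}h_\ell X_{k-\ell}.
\end{equation}
The model of~\cite{yuanpeng} is the case $\lambda_0>0$, $h_0>0$, and $h_\ell=0$ for $\ell>L$. Logarithms are natural, $\log_+t\triangleq\max\{0,\log t\}$, and $\|\cdot\|$ is the supremum norm on $[0,A]$.

\subsection{Mutual Information Rate Formulation}
The information rate and the admissible set are
\begin{equation}\label{eq:rate}
\I(F)\triangleq\lim_{n\to\infty}\frac1nI(X_1^n;Y_1^n),\qquad
\mathcal P_A(\Pa)\triangleq\Big\{F\in\mathcal P([0,A]):\int x\,dF\le\Pa\Big\}.
\end{equation}
A \emph{maximizer} is a law $F^\star$ that maximizes $\I$ over $\mathcal P_A(\Pa)$. Lemma~\ref{lem:cyclic} shows that the limit and a maximizer exist. We do not assume that $\I$ is concave or that the maximizer is unique.

\section{Main Theoretical Results}\label{sec:main}

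\begin{theorem}\label{thm:main}
For every tap profile, every $\lambda_0\ge0$, and all $0<A<\infty$ and $\Pa>0$, each maximizer satisfies
\begin{equation}\label{eq:main1}
|\supp(F^\star)|\le 8A+11+\log\log\Big(e+\frac{A}{\lambda_0+\Pa}\Big).
\end{equation}
If $\lambda_0>0$, it also satisfies
\begin{equation}\label{eq:main2}
|\supp(F^\star)|\le \frac{8H_2A^2}{\lambda_0}+6+2\log\Big[\Big(1+\frac A{\lambda_0}\Big)\Big(1+\frac{A^2}{\lambda_0}\Big)\Big].
\end{equation}
\end{theorem}

\begin{remark}
Using \eqref{eq:main1} for $\lambda_0<A$ and \eqref{eq:main2} for $\lambda_0\ge A$ shows that $8A$ in \eqref{eq:main1} may be replaced by $20A^2/(A+\lambda_0)$, a multiple of the peak signal-to-noise ratio. Either bound reduces the optimization to one over a prescribed number of levels and probabilities.
\end{remark}

The next result makes Proposition~1 of~\cite{yuanpeng} explicit and uniform in the taps. It also gives an on--off regime at every peak level.

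\begin{proposition}[On--off optimality]\label{prop:ook}
Let $\lambda_0>0$, and suppose that
\begin{equation}\label{eq:ook}
\sqrt{H_2}\le\frac{\lambda_0^3}{8A(1+A)(\lambda_0+A)(\lambda_0+A^2)}.
\end{equation}
Then, for every $\Pa>0$, each maximizer has support $\{0,A\}$.
\end{proposition}

For a fixed channel with $h_0>0$ and $\Pa$ proportional to $A$, the support must grow at least like $\sqrt A$.

\begin{proposition}[Lower bound]\label{prop:lower}
With $a=\min\{A,2\Pa\}$, each maximizer has at least $h_0a/\sqrt{\pi e(2\lambda_0+a)}$ mass points.
\end{proposition}

\section{Proof of Theorem~\ref{thm:main}: Support-Size Bounds}\label{sec:proof}

We approximate $F^\star$ by laws that satisfy a slightly perturbed Karush-Kuhn-Tucker (KKT) condition on finite cyclic channels. On such a channel, many support points force the curvature of the influence function to be very small, while a covariance identity bounds the curvature from below. Both estimates shrink as the taps spread out. The main work is to show that they shrink at almost the same rate.

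\subsection{Cyclic Approximation}
The \emph{cyclic channel of length $n$} is \eqref{eq:channel} with indices in $\mathbb Z/n\mathbb Z$ and taps $h^{(n)}_\ell=\sum_{j\equiv\ell\ (\mathrm{mod}\ n)}h_j$ for $0\le\ell<n$. Note that $\sum_\ell|h^{(n)}_\ell-h_\ell|\to0$. Let $\I_n(F)$ be $1/n$ times the mutual information of this channel under the input $F^{\otimes n}$.

\begin{lemma}\label{lem:cyclic}
The limit in \eqref{eq:rate} exists, and $\I_n\to\I$ uniformly on $\mathcal P([0,A])$. All these functionals are weakly continuous, so a maximizer exists.
\end{lemma}

\begin{proof}
The function $H_{\rm g}(t)=(1+t)\log(1+t)-t\log t$ is the largest entropy of a nonnegative integer variable with mean $t$. It is increasing and concave. Hence, if $V$ and $V'$ are random vectors in $\mathbb N_0^n$ with $\E\sum_kV'_k\le nt$, then
\begin{equation}\label{eq:extra}
|I(X_1^n;V+V')-I(X_1^n;V)|\le H(V')\le nH_{\rm g}(t).
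\end{equation}

Realize the channel by letting slot $j$ emit $\operatorname{Poisson}(\lambda_0+X_j)$ photons, each independently delayed by $\ell$ with probability $h_\ell$. Let $V^{(n)}$ be the counts in slots $1,\dots,n$ of the photons emitted in these slots, and put $c_n=I(X_1^n;V^{(n)})/n$. The output $Y_1^n$ adds to $V^{(n)}$ the photons that enter the block. The cyclic output adds those that leave it. In both cases the mean number of added photons is at most $nt_n$, where
\[
t_n\triangleq B_A\sum_\ell h_\ell\min\{\ell/n,1\}\longrightarrow0.
\]
By \eqref{eq:extra}, both $I(X_1^n;Y_1^n)/n$ and $\I_n(F)$ are within $H_{\rm g}(t_n)$ of $c_n$.

For $n'>n$, cut $\{1,\dots,n'\}$ into $\lfloor n'/n\rfloor$ blocks of length $n$ and a remainder. Discard the photons that leave their block or are emitted in the remainder. What is left consists of independent copies of $V^{(n)}$, so
\[
\Big|c_{n'}-\frac{n\lfloor n'/n\rfloor}{n'}c_n\Big|\le H_{\rm g}(t_n+B_An/n').
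\]
Since $0\le c_n\le H_{\rm g}(B_A)$, the sequence $c_n$ is Cauchy uniformly in $F$.

Finally, each cyclic output probability is weakly continuous in $F$ and is at most $\prod_kB_A^{y_k}/y_k!$. As $-t\log t\le\sqrt t$, the output entropy is continuous by dominated convergence. The conditional entropy is the integral of a continuous function against $F^{\otimes n}$. Thus $\I_n$ and its uniform limit are continuous, and $\mathcal P_A(\Pa)$ is weakly compact.
\end{proof}

In Lemmas~\ref{lem:rates}--\ref{lem:curv}, random variables refer to a cyclic channel. We write $h_\ell$ and $H_2$ for its taps and tap energy, and we omit zero taps from sums. For a law $F$ with mean $m>0$, put $\mu\triangleq\lambda_0+m=\E Z_0$ and
\[
s_1\triangleq\sum_\ell\frac{h_\ell^2}{\mu+h_\ell},\qquad
s_2\triangleq\sum_\ell h_\ell\log\Big(1+\frac{h_\ell}\mu\Big),\qquad
s_3\triangleq\frac{H_2}\mu,\qquad T\triangleq1+\log\frac{s_3}{s_1}.
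\]
These scales satisfy
\begin{equation}\label{eq:scales}
s_1\le s_2\le s_3,\qquad s_2^2\le s_1s_3,\qquad s_2\le Ts_1.
\end{equation}
The first two claims follow from $u/(1+u)\le\log(1+u)\le u/\sqrt{1+u}$ and Cauchy--Schwarz. For the third, use $\log(1+u)\le\frac u{1+u}(1+\log(1+u))$ with $u=h_\ell/\mu$. Then apply Jensen's inequality with the weights $h_\ell^2/((\mu+h_\ell)s_1)$, under which $1+u$ has mean $s_3/s_1$.

\begin{lemma}\label{lem:rates}
Let $\xi_\ell\triangleq h_\ell X_{-\ell}$ and $\mathcal E\triangleq\sum_\ell\E[\xi_\ell\log(1+\xi_\ell/\mu)]$. Then
\begin{equation}\label{eq:upper}
\max\big\{\I_n(F),\ \E(\sqrt{Z_0}-\sqrt\mu)^2\big\}\le\mathcal E\le m(1+A)s_2.
\end{equation}
Moreover, the uniform law $G_a$ on $\{0,a\}$, with $0<a\le\min\{1,A\}$, satisfies
\begin{equation}\label{eq:lower}
\I_n(G_a)\ge\frac{H_2a^2}{8\lambda_0+6a}.
\end{equation}
\end{lemma}

\begin{proof}
Comparison with i.i.d. $\operatorname{Poisson}(\mu)$ outputs gives $\I_n(F)\le\E[Z_0\log(Z_0/\mu)]$. The second entry of the maximum has the same bound, because $(\sqrt z-\sqrt\mu)^2\le z\log(z/\mu)-z+\mu$. Now expand the leading factor as $Z_0=\lambda_0+\sum_\ell\xi_\ell$. By Jensen's inequality, the term with $\lambda_0$ is nonpositive. The term with $\xi_\ell$ is at most $\E[\xi_\ell\log(1+\xi_\ell/\mu)]$, since $\E[Z_0|\xi_\ell]\le\mu+\xi_\ell$. The last inequality in \eqref{eq:upper} uses $\log(1+Au)\le(1+A)\log(1+u)$.

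Under $G_a$, the statistic $U=\sum_\ell h_\ell Y_\ell$ has $\Cov(X_0,U)=H_2a^2/4$ and
\[
\Var U\le H_2\mu+\Var Z_0=H_2(\lambda_0+a/2+a^2/4).
\]
Independence of the inputs and Pinsker's inequality give
\[
\I_n(G_a)\ge I(X_0;U)\ge\frac2{a^2}\Var\E[X_0|U]\ge\frac{2\Cov(X_0,U)^2}{a^2\Var U},
\]
which implies \eqref{eq:lower}.
\end{proof}

The quantities $H_2,s_1,s_2,s_3$ are continuous in $(\mathbf h,\mu)$ for $\mu>0$, with the $\ell^1$ distance on taps. Hence \eqref{eq:scales} and the two rate bounds also hold for $\I$ and the original taps. In particular $\I(F^\star)>0$, so every maximizer is \emph{nondegenerate}, meaning that it has positive variance.

\subsection{First Variation and Influence Function}
Fix a nondegenerate $F$. Let $p(y|x)$ be the cyclic channel law and $P$ the output law, and let $e_\ell$ be the unit vectors. Then $P(y)=M(y)/\prod_ky_k!$, where $M(y)\triangleq\E\prod_ke^{-Z_k}Z_k^{y_k}>0$. The posterior mean intensity is
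\[
\hZ_\ell(y)\triangleq\E[Z_\ell|Y=y]=\frac{M(y+e_\ell)}{M(y)}.
\]
Let $Q_0$ be the output law when $X_0$ is set to zero. Let $Q_r$ be obtained from $Q_0$ by adding $r$ photons, each placed independently in slot $\ell$ with probability $h_\ell$. When $X_0$ is set to $x$, the output law is the $\operatorname{Poisson}(x)$ mixture of the laws $Q_r$. Define
\begin{equation}\label{eq:b}
\beta(y)\triangleq\sum_\ell h_\ell\log\frac{\hZ_\ell(y)}\mu,\qquad b_r\triangleq\E_{Q_r}\beta,\qquad b(x)\triangleq\sum_{r\ge0}e^{-x}\frac{x^r}{r!}b_r .
\end{equation}
Finally, let $W_\ell\triangleq Z_\ell-h_\ell X_0$, which is independent of $X_0$.

\begin{lemma}\label{lem:var}
For all $\ell$ and $y$,
\begin{equation}\label{eq:floor}
\max\{\lambda_0,e^{-A}\mu\}\le\hZ_\ell(y)\le B_A.
\end{equation}
There is a continuous function $\psi$ on $[0,A]$ such that the directional derivative of $\I_n$ at $F$ toward any law $G$ is $\int\psi\,d(G-F)$. For $x>0$,
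\begin{equation}\label{eq:psi}
\psi'(x)=\sum_\ell h_\ell\E\log\frac{W_\ell+h_\ell x}\mu-b(x),\qquad
\psi''(x)=S(x)-b'(x),
\end{equation}
where $S(x)=\int(x+t)^{-1}d\sigma(t)$ for a probability measure $\sigma$ on $[\lambda_0,\infty)$.
\end{lemma}

\begin{proof}
Given $Y=y$ and all inputs except $X_j$, the law of $X_j$ is proportional to $w(x)e^{-x}dF(x)$, where $w$ is a polynomial with nonnegative coefficients. A nondecreasing weight cannot lower a mean. So the conditional mean of $X_j$ is at least $\int xe^{-x}dF/\int e^{-x}dF\ge e^{-A}m$. Thus $\hZ_\ell\ge\lambda_0+e^{-A}m$, and \eqref{eq:floor} follows.

Consequently $c^{1+|y|}\le M(y)\le B_A^{|y|}$ for some $c>0$, where $|y|=\sum_ky_k$. Therefore
\[
d(x)\triangleq D(p(\cdot|x)\|P)=\sum_k(Z_k\log Z_k-Z_k)-\E[\log M(Y)|X=x]
\]
is continuous on $[0,A]^n$. Let $F_\epsilon=(1-\epsilon)F+\epsilon G$ have output law $P_\epsilon$. Then
\[
n\I_n(F_\epsilon)=\int d(x)\,F_\epsilon^{\otimes n}(dx)-D(P_\epsilon\|P).
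\]
We have $|P_\epsilon(y)-P(y)|\le2n\epsilon B_A^{|y|}/\prod_ky_k!$, so $D(P_\epsilon\|P)\le\chi^2(P_\epsilon\|P)=O(\epsilon^2)$. By cyclic symmetry, the derivative has the stated form with $\psi(x)=\E\,d(x,X_1,\dots,X_{n-1})$.

Differentiating a Poisson mixture in $x$ replaces its coefficients by their forward differences. Also $\E_{Q_{r+1}}\log M-\E_{Q_r}\log M=b_r+\log\mu$. This gives \eqref{eq:psi}, where $\sigma$ is the mixture of the laws of $W_\ell/h_\ell$ with weights $h_\ell$.
\end{proof}

\subsection{Perturbed KKT Condition}
The next lemma lets us treat every maximizer without differentiating $\I$.

\begin{lemma}\label{lem:kkt}
Let $F^\star$ be a maximizer. For large $n$ there are nondegenerate laws $F_n\Rightarrow F^\star$, constants $\eta_n,\gamma_n$, and entire functions $q_n$ with $\|q_n^{(j)}\|\to0$ for every $j$, such that
\begin{equation}\label{eq:kkt}
J_n(x)\triangleq\psi_n(x)-q_n(x)-\eta_nx-\gamma_n\le0\ \text{ on }[0,A],\qquad J_n=0\ \text{ on }\supp(F_n).
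\end{equation}
Here $\psi_n$ is the function of Lemma~\ref{lem:var} for length $n$ and law $F_n$.
\end{lemma}

\begin{proof}
Put $\Delta_j(F)=\int(x/A)^jd(F-F^\star)\in[-1,1]$ and $\Pi(F)=\sum_{j\ge1}\Delta_j(F)^2/j!$. The penalty $\Pi$ is weakly continuous and vanishes only at $F^\star$. Let $F_n$ maximize $\I_n-\Pi$ over $\mathcal P_A(\Pa)$. Then
\[
\Pi(F_n)\le\I_n(F_n)-\I_n(F^\star)\le2\sup|\I_n-\I|\to0.
\]
By compactness $F_n\Rightarrow F^\star$, so $F_n$ is eventually nondegenerate.

The derivative of $\Pi$ at $F_n$ toward $G$ is $\int q_n\,d(G-F_n)$, where $q_n(x)=2\sum_j\Delta_j(F_n)(x/A)^j/j!$. By dominated convergence, every derivative of $q_n$ tends to zero uniformly on $[0,A]$. First-order optimality shows that $F_n$ maximizes $\int(\psi_n-q_n)\,dG$ over $G\in\mathcal P_A(\Pa)$. The multiplier rule in the Appendix gives \eqref{eq:kkt}.
\end{proof}

\subsection{Many Support Points Force Small Curvature}
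When $\lambda_0=0$, the function $S$ may be singular at the origin. The next lemma needs no bound on $S$, only the positivity of $\sigma$. We drop the index $n$.

\begin{lemma}\label{lem:interp}
Suppose that $F$ satisfies \eqref{eq:kkt} and has at least $K\ge3$ support points. Put $k=2K-5$, and let
\begin{equation}\label{eq:eps}
\varepsilon\ge\frac{2A^k}{k!}\big(\|b^{(k+1)}\|+\|q^{(k+2)}\|\big)+\|q''\|.
\end{equation}
Then, for any two support points $u<u'$,
\begin{equation}\label{eq:small}
\psi''(x)\le\varepsilon\max\Big\{1,\frac{u'+\lambda_0}{x+\lambda_0}\Big\},\qquad0<x\le A.
\end{equation}
\end{lemma}

\begin{proof}
Choose support points $a_1<\dots<a_K$ that include $u$ and $u'$. The derivative $J'$ vanishes at the interior maxima $a_2,\dots,a_{K-1}$. By Rolle's theorem it also vanishes in each interval $(a_i,a_{i+1})$. Hence $J''$ has $2K-4=k+1$ zeros $x_0<\dots<x_k$ in $(0,A)$, with $x_0<a_2\le u'$.

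Write $J''=S-f$ with $f=b'+q''$, and let $\theta$ be the maximum in \eqref{eq:small}. We use the divided differences recalled in the Appendix. Since $J''$ vanishes at the nodes, $S[x_0,\dots,x_k]=f[x_0,\dots,x_k]$. For $t\ge\lambda_0$ we have $x_0+t\le\theta(x+t)$. So, for $x\notin\{x_1,\dots,x_k\}$,
\[
|S[x,x_1,\dots,x_k]|=\int\frac{d\sigma(t)}{(x+t)\prod_{i=1}^k(x_i+t)}\le\theta\,|S[x_0,\dots,x_k]|\le\theta\frac{\|f^{(k)}\|}{k!}.
\]
Also $|f[x,x_1,\dots,x_k]|\le\|f^{(k)}\|/k!$. The identity $J''(x)=J''[x,x_1,\dots,x_k]\prod_{i=1}^k(x-x_i)$ now gives $|J''(x)|\le2\theta A^k\|f^{(k)}\|/k!$. This bound is trivial at the nodes. Adding $q''$ proves \eqref{eq:small}.
\end{proof}

\subsection{Derivative Bounds Uniform in the Block Length}
For $\lambda_0>0$ we abbreviate
\[
\omega\triangleq1+A/\lambda_0,\qquad\rho\triangleq A^2/\lambda_0,\qquad\Gamma\triangleq H_2\rho.
\]
Let $R_j$ be the likelihood ratio $p(Y|X^{[j]})/p(Y|X)$, where $X^{[j]}$ is $X$ with $X_j$ set to zero. By \eqref{eq:poisson}, with the convention $0/0=0$,
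\begin{equation}\label{eq:RR}
\E[R_j|X]=1,\qquad\E[R_iR_j|X]=\exp\Big(\sum_\ell\frac{h_{\ell-i}X_i\,h_{\ell-j}X_j}{Z_\ell}\Big).
\end{equation}

\begin{lemma}\label{lem:deriv}
Let $F$ be nondegenerate.

(a) For every $j\ge0$, we have $\|b^{(j)}\|\le10\cdot3^je^{3A}s_2$.

(b) If $\lambda_0>0$, then for every integer $\nu\ge1$,
\[
\frac{A^{2\nu-1}\|b^{(2\nu)}\|}{(2\nu-1)!}\le\frac{\Gamma\sqrt{H_2}}{\lambda_0}\,e^{1+\Gamma}\Big(\frac{e\Gamma}\nu\Big)^{\nu-1}.
\]
\end{lemma}

\begin{proof}
(a) Put $D_r=D(Q_r\|P)$ and $\kappa=\log\E[\mu/\hZ_0]\ge0$. Each $D_r$ is finite, because $M(y)\ge c^{1+|y|}$ and $Q_r$ has all exponential moments. Apply \eqref{eq:dv} to $\pm\log(\hZ_\ell/\mu)$ and use $\E\hZ_\ell=\mu$. This gives
\begin{equation}\label{eq:br}
-D_r-\kappa\le b_r\le D_r.
\end{equation}

We first derive a recursion for $D_r$. Since $P(y+e_\ell)/P(y)=\hZ_\ell(y)/(y_\ell+1)$,
\[
D_{r+1}-D_r=\sum_\ell h_\ell\,\E_{Q_r}\log\frac{(Y_\ell+1)Q_{r+1}(Y+e_\ell)}{\mu\,Q_r(Y)}-b_r.
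\]
The $Q_r$-mean of the fraction is at most $\E_{Q_{r+1}}[Y_\ell]/\mu\le1+(r+1)h_\ell/\mu$. By Jensen's inequality, the sum is at most $(r+1)s_2$. With \eqref{eq:br} we obtain
\[
D_{r+1}+\kappa+(r+3)s_2\le2\big(D_r+\kappa+(r+2)s_2\big),
\]
and hence
\begin{equation}\label{eq:rec}
|b_r|\le D_r+\kappa\le2^r(D_0+\kappa+2s_2).
\end{equation}

Next we bound $\kappa$. By \eqref{eq:floor}, the convexity of $(\sqrt z-\sqrt\mu)^2$, and \eqref{eq:upper},
\[
\kappa\le\E\frac\mu{\hZ_0}-1=\E\frac{(\hZ_0-\mu)^2}{\mu\hZ_0}\le\frac{4e^A}\mu\,\E\big(\hZ_0^{1/2}-\mu^{1/2}\big)^2\le4e^A(1+A)s_2.
\]

To bound $D_0$, note that $Q_0(Y)/P(Y)=\E[R_0|Y]$, so $D_0\le\chi^2(Q_0\|P)\le\E R_0^2-1$. For $i=j=0$, the exponent in \eqref{eq:RR} lies in $[0,A]$, because $h_\ell X_0\le Z_\ell$. Convexity of the exponential and cyclic symmetry give
\[
D_0\le\frac{e^A-1}A\,\E\sum_\ell\frac{\xi_\ell^2}{Z_0}.
\]
If $Z_0\ge\mu/4$, then $\xi_\ell^2/Z_0\le5\xi_\ell^2/(\xi_\ell+\mu)\le5\xi_\ell\log(1+\xi_\ell/\mu)$. Otherwise $\sum_\ell\xi_\ell^2/Z_0\le Z_0\le(\sqrt\mu-\sqrt{Z_0})^2$. By \eqref{eq:upper}, the expectation is at most $6\mathcal E$, and so $D_0\le6(e^A-1)(1+A)s_2$.

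Substituting in \eqref{eq:rec} yields $|b_r|\le10\cdot2^re^A(1+A)s_2\le10\cdot2^re^{2A}s_2$. The $j$-th forward difference of $(b_r)$ obeys the same bound multiplied by $3^j$. The function $b^{(j)}$ is the Poisson mixture of these differences, and $\sum_re^{-x}(2x)^r/r!=e^x\le e^A$. This proves (a).

(b) For $z\in\mathbb C$, put
\[
R(z)=\prod_\ell e^{-h_\ell(z-X_0)}\Big(1+\frac{h_\ell(z-X_0)}{Z_\ell}\Big)^{Y_\ell}.
\]
Since $\beta$ is bounded, $\E[R(z)\beta(Y)]$ is entire. It equals $b(z)$ on $[0,A]$, and hence everywhere. By \eqref{eq:poisson}, $\E R(z)=1$ and $\E[|R(z)|^2|X]\le\exp(H_2|z-X_0|^2/\lambda_0)$. By Minkowski's inequality and \eqref{eq:floor},
\[
\Var\beta(Y)\le\Var\log\hZ_0\le\frac{\Var Z_0}{\lambda_0^2}\le\frac{H_2A^2}{4\lambda_0^2}.
\]
For $x\in[0,A]$ and $|z-x|=\tau$, Cauchy--Schwarz therefore gives
\[
|b(z)-\E\beta(Y)|\le\frac{A\sqrt{H_2}}{2\lambda_0}\exp\Big(\Gamma+\frac{H_2\tau^2}{\lambda_0}\Big).
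\]
Cauchy's estimate with $\tau^2=\nu\lambda_0/H_2$ yields
\[
|b^{(2\nu)}(x)|\le(2\nu)!\,\frac{A\sqrt{H_2}}{2\lambda_0}\,e^\Gamma\Big(\frac{eH_2}{\nu\lambda_0}\Big)^\nu,
\]
which is equivalent to (b).
\end{proof}

\subsection{A Lower Bound on the Curvature}
Let $z_*\in(0,\mu]$ be a lower bound for all the values $\hZ_\ell(y)$. Let $\Lambda$ equal $\log$ on $[z_*,\infty)$, continued by its tangent line on $[0,z_*]$. Thus $\Lambda'(z)=1/\max\{z,z_*\}$. We regularize $\psi'$ by the Lipschitz function
\begin{equation}\label{eq:g}
g(x)\triangleq\sum_\ell h_\ell\,\E\Lambda(W_\ell+h_\ell x)-b(x),\qquad0\le x\le A.
\end{equation}

\begin{lemma}\label{lem:curv}
Let $F$ be nondegenerate.

(a) With $z_*=e^{-A}\mu$,
\[
\sup_{\substack{u<u'\\u,u'\in\supp(F)}}\frac{g(u')-g(u)}{u'-u}\ge\delta_1\triangleq\frac14e^{-3A/2}s_1.
\]

(b) If $\lambda_0>0$, then
\[
\max_{[0,A]}\psi''\ge\delta_2\triangleq\frac{H_2e^{-\Gamma}}{2\lambda_0\omega(1+\rho)}.
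\]
\end{lemma}

\begin{proof}
Put $v=\Var X_0$ and $\Phi(z)=(z-\mu)\Lambda(z)$. The function $\Phi$ is continuously differentiable. Its second derivative is $2/z_*$ below $z_*$ and $1/z+\mu/z^2$ above $z_*$. Recall that $b(X_0)=\E[\beta(Y)|X_0]$. By cyclic symmetry,
\begin{align}
\Cov(X_0,g(X_0))&=\sum_\ell h_\ell\,\E\big[(X_{-\ell}-m)(\Lambda(Z_0)-\Lambda(\hZ_0))\big]\notag\\
&=\E\big[(Z_0-\mu)(\Lambda(Z_0)-\Lambda(\hZ_0))\big]=\E\Phi(Z_0)-\E\Phi(\hZ_0).\label{eq:cov}
\end{align}
The covariance also equals $\frac12\E[(X_0-X')(g(X_0)-g(X'))]$, where $X'$ is an independent copy of $X_0$. It is therefore at most $v$ times the supremum of the secant slopes of $g$ between support points. It remains to bound \eqref{eq:cov} from below.

(a) Let $N_j\sim\operatorname{Poisson}(X_j)$ be the number of signal photons emitted in slot $j$. The output arises from $(N_j)$ by independent delays and dark counts. Put $\bar X_j=\E[X_j|N_j]$ and $\bar Z=\lambda_0+\sum_\ell h_\ell\bar X_{-\ell}$. Then $\hZ_0=\E[\bar Z|Y]$, so $\E\Phi(\hZ_0)\le\E\Phi(\bar Z)$ by convexity.

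Pass from $\bar Z$ to $Z_0$ by replacing $\bar X_{-\ell}$ with $X_{-\ell}$, one index at a time. One step changes $V+h_\ell\bar X_{-\ell}$ into $V+h_\ell X_{-\ell}$, where $V\ge0$ is independent of $(X_{-\ell},N_{-\ell})$ and $\E V\le\mu$. In Taylor's formula for $\Phi$, the first-order term has mean zero. Since $\Phi''(z)\ge1/(z+\mu)$, the step increases $\E\Phi$ by at least
\[
\E\frac{h_\ell^2(X_{-\ell}-\bar X_{-\ell})^2}{2(V+h_\ell A+\mu)}\ge\frac{h_\ell^2\,\E(X_0-\bar X_0)^2}{2(2+A)(\mu+h_\ell)}.
\]
On $\{N_0=0\}$, the estimate $\bar X_0$ is a constant $\bar x$. Hence $\E(X_0-\bar X_0)^2\ge\E[e^{-X_0}(X_0-\bar x)^2]\ge e^{-A}v$. Summing over $\ell$ and using $2+A\le2e^{A/2}$ shows that \eqref{eq:cov} is at least $v\delta_1$.

(b) Take $z_*=\lambda_0$, so that $g'=\psi''$. On $[\lambda_0,B_A]$ we have $\Phi''\ge1/(\lambda_0\omega)$. So \eqref{eq:cov} is at least $\E(Z_0-\hZ_0)^2/(2\lambda_0\omega)$.

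Put $U_j=(X_j-m)R_j$ and $U=\sum_\ell h_\ell U_{-\ell}$. Weighting by $R_j$ preserves the law of $X$ and makes $Y$ independent of $X_j$. Hence $\E[U_j\hZ_0]=0$ and $\E[U_{-\ell}Z_0]=h_\ell v$, which gives $\E[U(Z_0-\hZ_0)]=H_2v$.

Let $c_{ij}=\sum_\ell h_{\ell-i}h_{\ell-j}$. Then $c_{ij}\le H_2$ and $\sum_jc_{ij}=1$, and the exponent in \eqref{eq:RR} lies in $[0,\rho c_{ij}]$. Thus $\E U_j^2\le ve^\Gamma$. For $i\ne j$, independence of $X_i$ and $X_j$ gives
\[
|\E U_iU_j|=\big|\E\big[(X_i-m)(X_j-m)(\E[R_iR_j|X]-1)\big]\big|\le v\rho c_{ij}e^\Gamma.
\]
The symmetric matrix $(\E U_iU_j)$ therefore has absolute row sums at most $ve^\Gamma(1+\rho)$, so $\E U^2\le H_2ve^\Gamma(1+\rho)$. By Cauchy--Schwarz, $\E(Z_0-\hZ_0)^2\ge H_2ve^{-\Gamma}/(1+\rho)$. Hence \eqref{eq:cov} is at least $v\delta_2$.
\end{proof}

\subsection{Completion of the Proof of Theorem~\ref{thm:main}}
Let $K\ge3$ be an integer such that $\supp(F^\star)$ has at least $K$ points. We do not assume that the support is finite. It suffices to bound $K$. By weak convergence, the laws $F_n$ of Lemma~\ref{lem:kkt} have at least $K$ support points for large $n$. Apply Lemmas~\ref{lem:interp}--\ref{lem:curv} to $F_n$, with $k=2K-5$. As $n\to\infty$, the terms containing $q_n$ vanish. The quantities $H_2,\mu,s_1,s_2,s_3,T$ converge to their positive values for $(\mathbf h,F^\star)$.

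\emph{Step 1: comparing the two curvature bounds.} By Lemma~\ref{lem:deriv}(a), condition \eqref{eq:eps} holds with
\[
\varepsilon=60e^{3A}s_2\frac{(3A)^k}{k!}+o(1).
\]
Take $z_*=e^{-A}\mu$ in \eqref{eq:g}. Then $g'\le\psi''$ on $(0,A]$, and also
\[
g'\le H_2/z_*+\|b'\|\le C_1\triangleq31e^{3A}s_3.
\]
For support points $u<u'$, \eqref{eq:small} gives $g'(x)\le\min\{C_1,\varepsilon u'/x\}$ on $(0,u']$. This majorant is nonincreasing, so its average over $[u,u']$ is at most its average over $[0,u']$. Lemma~\ref{lem:curv}(a) now yields
\[
\delta_1\le\int_0^1\min\{C_1,\varepsilon/t\}\,dt\le\varepsilon\big(1+\log_+(C_1/\varepsilon)\big).
\]
Put $w=\delta_1/\varepsilon$. We have $C_1/\delta_1=124e^{9A/2}s_3/s_1\ge1$ and $\log_+w\le w/2$. Therefore
\[
w\le2\big(1+\log(C_1/\delta_1)\big)=2(T+\log124+9A/2)\le12Te^A.
\]
Use $s_2\le Ts_1$ and let $n\to\infty$. The scale $s_1$ cancels, and we obtain
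\begin{equation}\label{eq:key}
1\le2880\,T^2e^{11A/2}\frac{(3A)^k}{k!}.
\end{equation}

\emph{Step 2: bounding $T$ by optimality.} Let $a=\min\{1,A,\Pa\}$. The law $G_a$ is admissible, so Lemma~\ref{lem:rates} and \eqref{eq:scales} give
\[
\frac{H_2a^2}{8\lambda_0+6a}\le\I(F^\star)\le\mu(1+A)\sqrt{s_1s_3}=(1+A)H_2\sqrt{s_1/s_3}.
\]
If $\lambda_0\le a$, it follows that $\sqrt{s_3/s_1}\le14(1+A)/a$. If $\lambda_0>a$, we use instead $s_3/s_1\le1+1/\mu\le1+1/\lambda_0$. With $a'=\max\{a,\lambda_0\}$, both cases give
\[
\sqrt{s_3/s_1}\le14(1+A)(1+1/a').
\]
Put $\Theta=\log(e+A/(\lambda_0+\Pa))\ge1$. Since $1/a'\le\max\{1,1/A,2/(\lambda_0+\Pa)\}$, we have $1+1/a'\le2(1+1/A)e^\Theta$. Hence
\[
T\le1+2\log28+2\Theta+2\log(1+A)+2\log(1+1/A)\le\Theta\big(10+2A+2/\sqrt A\big),
\]
and so $\sqrt A\,T\le12\Theta e^A$.

\emph{Step 3: proof of \eqref{eq:main1}.} We have
\[
\frac{(3A)^k}{k!}\le3A\,e^{1-k}\frac{(3eA)^{k-1}}{(k-1)!}\le3A\,e^{1-k+3eA}.
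\]
Inserting this and Step~2 in \eqref{eq:key} gives
\[
k\le1+\log(2880\cdot3\cdot144)+(15/2+3e)A+2\log\Theta\le17+16A+2\log\Theta.
\]
As $K=(k+5)/2$, this is \eqref{eq:main1}.

\emph{Step 4: proof of \eqref{eq:main2}.} Let $\lambda_0>0$ and $\nu=K-2$, so that $k=2\nu-1$. By \eqref{eq:small}, $\psi''\le\omega\varepsilon$ on $[0,A]$. Combine this with Lemmas~\ref{lem:deriv}(b) and~\ref{lem:curv}(b), and let $n\to\infty$. The result is
\[
1\le4e\,\omega^2\rho(1+\rho)\sqrt{H_2}\,e^{2\Gamma}\Big(\frac{e\Gamma}\nu\Big)^{\nu-1}.
\]
If $\nu\le e^2\Gamma$, then $K\le2+8\Gamma$. Otherwise the last factor is at most $e^{1-\nu}$, and
\[
\nu\le1+\log(4e)+2\Gamma+2\log(\omega(1+\rho)).
\]
In both cases $K\le8\Gamma+6+2\log(\omega(1+\rho))$. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:ook}}
\begin{proof}
Consider the laws $F_n$ of Lemma~\ref{lem:kkt}. We have $|S'|\le\sum_\ell h_\ell^3/\lambda_0^2\le H_2^{3/2}/\lambda_0^2$. Together with Lemma~\ref{lem:deriv}(b) for $\nu=1$, this bounds the oscillation of $\psi_n''$ on $[0,A]$ by
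\[
A\|S'\|+A\|b''\|\le e^{1+\Gamma}\frac{A(1+A)H_2^{3/2}}{\lambda_0^2}=2e^{1+2\Gamma}\,\Xi\,\delta_2,
\qquad\Xi\triangleq\frac{A(1+A)}{\lambda_0}\omega(1+\rho)\sqrt{H_2}.
\]
For the original taps, \eqref{eq:ook} says that $\Xi\le1/8$. Since $\Gamma\le\Xi$, the factor $2e^{1+2\Gamma}\Xi$ tends to a limit that is at most $e^{5/4}/4<0.9$. By Lemma~\ref{lem:curv}(b), $\psi_n''\ge\delta_2/10$ on $[0,A]$ for large $n$.

As $\|q_n''\|\to0$, the function $J_n$ is eventually strictly convex, so it has no interior maximum. By \eqref{eq:kkt}, $F_n$ is supported in $\{0,A\}$, and so is its limit $F^\star$. Both points carry mass because $F^\star$ is nondegenerate.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}
\begin{proof}
We may assume that $h_0>0$. The uniform law $G$ on $[0,a]$ is admissible, with variance $v=a^2/12$ and $\mu=\lambda_0+a/2$. In the cyclic channel, $Y-Z$ is uncorrelated with $X$, and its covariance is $\mu$ times the identity. Put $\mathsf H(z)=\sum_\ell h_\ell z^\ell$, with the original taps. The error covariance of the best affine estimate of $X$ from $Y$ has eigenvalues $(1/v+|\mathsf H(\zeta)|^2/\mu)^{-1}$, where $\zeta$ ranges over the $n$-th roots of unity. The Gaussian bound on the differential entropy of this error gives
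\[
\I_n(G)\ge\log a+\frac1{2n}\sum_{\zeta^n=1}\log\frac{1/v+|\mathsf H(\zeta)|^2/\mu}{2\pi e}.
\]
Let $n\to\infty$ in this Riemann sum, and then drop the term $1/v$. By subharmonicity, the mean of $\log|\mathsf H|$ over the unit circle is at least $\log h_0$. Thus $\I(G)\ge\log(h_0a/\sqrt{2\pi e\mu})$. The claim follows from $\I(G)\le\I(F^\star)\le\log|\supp(F^\star)|$.
\end{proof}

\section{Examples and Discussion}\label{sec:disc}

Under a peak constraint alone ($\Pa=A$), \eqref{eq:main1} shows that at most $8A+12$ levels are used, whatever the taps and the dark current. This includes diffusion profiles with $h_\ell$ of order $\ell^{-3/2}$, for which even finiteness is outside the scope of~\cite{yuanpeng}.

For $\lambda_0=1$ and $L+1$ equal taps, \eqref{eq:main2} gives
\[
|\supp(F^\star)|\le\frac{8A^2}{L+1}+6+6\log(1+A),
\]
and Proposition~\ref{prop:ook} gives exactly two levels for all large $L$. The two-tap computations in~\cite{yuanpeng} show fewer interior levels with ISI than without it. Our results establish such a reduction under strong dispersion, although the constants are too large to account for those particular computations. At the other extreme, $\lambda_0=1$ and $A\le0.1$ satisfy \eqref{eq:ook} for every tap profile.

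We do not claim that the linear order in \eqref{eq:main1} is sharp. For the memoryless channel with a peak constraint alone, the order $A^{2/3}$ of~\cite{fan} is exact and is better than our bound. Consequently, under a peak constraint alone and at fixed dark current, the largest support size over all tap profiles lies between the orders $A^{2/3}$ and $A$. We also do not know whether the doubly logarithmic term in \eqref{eq:main1} is necessary. Nothing is asserted here about inputs with memory.

\section{Conclusion}\label{sec:concl}
For peak-limited Poisson channels with ISI, the number of levels of a rate-maximizing i.i.d. input has an explicit bound that does not depend on the taps. The bound holds for infinite memory and for zero dark current. With positive dark current, sufficiently small tap energy forces on--off signaling at any given peak level. The exact growth of the support size in the presence of ISI remains open.

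\appendices
\section{Auxiliary Analytic and Probabilistic Facts}

\emph{Divided differences.} For distinct nodes, $f[x_0,\dots,x_k]\triangleq\sum_if(x_i)/\prod_{j\ne i}(x_i-x_j)$. If $f$ is $k$ times continuously differentiable, this equals $f^{(k)}(\xi)/k!$ for some $\xi$ in the convex hull of the nodes. For $f(x)=1/(x+t)$, it equals $(-1)^k/\prod_i(x_i+t)$.

\emph{Poisson likelihood ratios.} Let $Y\sim\operatorname{Poisson}(z)$ with $z>0$, and put $r_w=e^{-w}(1+w/z)^Y$ for $w\in\mathbb C$. For real $w\ge-z$, this is the likelihood ratio of the mean $z+w$ to the mean $z$. The generating function of $Y$ gives
\begin{equation}\label{eq:poisson}
\E r_w=1,\qquad\E[r_wr_{w'}]=e^{ww'/z}.
\end{equation}

\emph{Entropy inequality.} For probability laws $P,Q$ and bounded $\varphi$, the Donsker--Varadhan inequality states that
\begin{equation}\label{eq:dv}
\E_Q\varphi\le D(Q\|P)+\log\E_Pe^\varphi.
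\end{equation}

\emph{Multiplier rule.} Let $\varphi$ be continuous on $[0,A]$, and let $F$ maximize $\int\varphi\,dG$ over $G\in\mathcal P_A(\Pa)$. The value $V(t)=\max_{G\in\mathcal P_A(t)}\int\varphi\,dG$ is concave and nondecreasing on $[0,\infty)$. It therefore has a supergradient $\eta\ge0$ at $\Pa>0$, and
\[
\varphi(x)\le V(x)\le V(\Pa)+\eta(x-\Pa),\qquad0\le x\le A.
\]
The $F$-integral of the left side is $V(\Pa)$, and that of the right side is at most $V(\Pa)$. So the two sides agree $F$-almost everywhere, and by continuity on $\supp(F)$.

\end{document}
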